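# A One-Pass Proof of the Generalization Bound for LatentSVDD

Claude

*Autonomous unpublished manuscript*

## Abstract

Görnitz et al. stated an excess risk bound of order $1/\sqrt n$ for LatentSVDD, a support vector data description with latent variables. We give a proof that consists of one exchange lemma and one pass through the sample. The only result it quotes is Hoeffding's lemma for a single bounded random variable. The original proof uses two premises that are missing from the printed statement, and we show that the statement is false if either is left out. With both premises, we obtain the stated inequality with smaller constants. With neither, the same argument gives a corrected bound for the entire original hypothesis class.

## 1 Introduction

A generalization bound compares the risk of an empirical minimizer $\widehat g_n$ with that of the best function $g^*$ in its class. For LatentSVDD, Theorem 2 of Görnitz et al. [1] asserts that, with probability at least $1-\delta$,

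$$\mathbb E[\widehat g_n]-\mathbb E[g^*]\;\le\;4|\mathcal Z|\,\frac{\lambda+B\sqrt\lambda}{\sqrt n}+B\sqrt{\frac{2\log(2/\delta)}{n}}.\tag{1}$$

Here $\mathcal Z$ is the set of latent states, $B$ bounds the norm of the features, and $\lambda$ bounds the squared radius of the learned ball.

The argument in [1] combines the Rademacher risk bound [2], Talagrand's contraction lemma, a lemma on maxima of function classes, and a complexity estimate for the classical SVDD. The shortest later route known to us replaces the middle two by the vector contraction inequality of Maurer [3] and Cortes et al. [4]. (The maximum-norm inequality of [5] rests on covering numbers and loses logarithmic factors.) What does that route require when it is written out? Besides a second-moment computation, it takes

1. an induction over the sample, to prove McDiarmid's inequality;
2. a symmetrization of the whole sample;
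3. Khintchine's inequality;
4. a second induction over the sample, to prove contraction from a one-point lemma.

In this paper, a single induction with a one-point lemma does all of this work. The lemma passes directly from the centered loss to a linear function, so the Rademacher complexity of the loss class never appears. Khintchine's inequality is not needed either.

The ingredients have precedents. The last step of our lemma is the pairing of two maximizers used by Meir and Zhang [6] and by Maurer [3, Lemma 7], which is the closest earlier work. Swapping one observation with an independent copy is familiar from stability analysis [7]. Our potential function is modeled on the relaxations and random playouts of Rakhlin, Shamir and Sridharan [8], and its tail is bounded by the method of Hoeffding and Azuma [9, 10]. The improvement from $|\mathcal Z|$ to $\sqrt{|\mathcal Z|}$ that we obtain is also available from [3, 4].

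Our contributions are the shorter proof and a correction of the statement. As printed, (1) is false. We prove it under the two premises on which its original proof relies, show that neither can be dropped, and give a bound that needs neither.

## 2 Learning Methodology

We recall the model of [1]. Let $\mathcal Z$ be a finite set, and let $\Psi$ be a measurable map from $\mathcal X\times\mathcal Z$ to a separable real Hilbert space. The observations $x_1,\dots,x_n$ are i.i.d. with law $P$. As in [1], we assume $\|\Psi(x,z)\|\le B$ almost surely, where $B>0$. After discarding a null set, this holds for all $x$ and $z$.

LatentSVDD fits a ball with center $c$ and radius $R\ge0$. A point is penalized when none of its latent representations lies in the ball. With $\Omega:=R^2-\|c\|^2$ and $\theta:=(c,\Omega)$, the loss is

$$\begin{aligned}g_\theta(x)&:=\max\Big(0,\ \min_{z}\|c-\Psi(x,z)\|^2-R^2\Big)\\&\phantom{:}=\max\Big(0,\ \min_z\big[\|\Psi(x,z)\|^2-\Omega-2\langle c,\Psi(x,z)\rangle\big]\Big).\end{aligned}\tag{2}$$

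For $\lambda>0$, the loss class of [1] is

$$\mathcal G_{\mathrm{LatentSVDD}}:=\{g_\theta:\ 0\le\|c\|^2+\Omega\le\lambda\}.$$

We write $\mathbb E[g]$ for the risk under $P$ and $\widehat{\mathbb E}[g]:=\frac1n\sum_i g(x_i)$ for the empirical risk.

## 3 Theoretical Analysis

The constraint defining $\mathcal G_{\mathrm{LatentSVDD}}$ says only that $R^2\le\lambda$. The proof in [1] uses two further properties of the class:

- **(H1)** The centers satisfy $\|c\|^2\le\lambda$. This enters in Eq. (A.3.1) of [1].
- **(H2)** The losses are at most $B$, almost surely. This enters in the last step of the proof of Theorem 2 in [1].

Neither follows from the definition. The next theorem treats the problem both with and without them.

**Theorem 1** (Generalization bound for LatentSVDD)**.** *Consider either of the following cases.*

*(i) $\mathcal G\subseteq\mathcal G_{\mathrm{LatentSVDD}}$ satisfies (H1), its members are almost surely at most $b>0$, and $r:=\sqrt\lambda$.*

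*(ii) $\mathcal G=\mathcal G_{\mathrm{LatentSVDD}}$, with $r:=B+\sqrt\lambda$ and $b:=4Br$.*

*Let $g^*\in\operatorname{argmin}_{g\in\mathcal G}\mathbb E[g]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\widehat g_n\in\operatorname{argmin}_{g\in\mathcal G}\widehat{\mathbb E}[g]$ satisfies*

$$\mathbb E[\widehat g_n]-\mathbb E[g^*]\;\le\;2\sqrt{|\mathcal Z|}\;\frac{r^2+2Br}{\sqrt n}+b\sqrt{\frac{2\log(1/\delta)}{n}}.\tag{3}$$

*In particular, (1) holds under (H1) and (H2).*

*Sketch of Proof.* First, we confine the minimizers to parameters with $\|c\|\le r$ and $|\Omega|\le r^2$. Next, we take the expected maximum of a sum of $n$ random linear functions of $\theta$, and replace these functions one at a time by the centered losses of the observations. By the lemma below, this produces a supermartingale. Its initial value gives the first term of (3), and its fluctuations give the second. Finally, its terminal value controls the excess risk. □

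The supplemental material contains every detail. The linear functions are

$$U_\theta(x,\sigma):=\sum_{z\in\mathcal Z}\sigma_z\big(\Omega+2\langle c,\Psi(x,z)\rangle\big),$$

where $x\sim P$ and the $\sigma_z$ are uniform random signs, all independent.

**Lemma 2** (Exchange lemma)**.** *For every nonempty finite parameter set $T$ and all real numbers $(A_\theta)_{\theta\in T}$,*

$$\mathbb E_x\max_{\theta\in T}\big[A_\theta+\mathbb E[g_\theta]-g_\theta(x)\big]\;\le\;\mathbb E_{x,\sigma}\max_{\theta\in T}\big[A_\theta+2U_\theta(x,\sigma)\big].$$

The lemma removes the centering, the hinge and the minimum over latent states in one step.

## 4 Counterexamples

Three synthetic examples show why Theorem 1 has to differ from the printed statement.

### 4.1 The Bound as Printed

Fix $\lambda$, $\delta$ and an odd $n$. Let $|\mathcal Z|=1$, let $x$ be uniform on $\{-B,B\}$, and put $\Psi(x,z)=x\in\mathbb R$. Every loss in $\mathcal G_{\mathrm{LatentSVDD}}$ satisfies

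$$(c-x)^2-\lambda\le g_\theta(x)\le(c-x)^2 .$$

Comparison with the ball centered at the sample mean $\bar x$ shows that the center $\widehat c$ of any empirical minimizer obeys $(\widehat c-\bar x)^2\le\lambda$. Since $n$ is odd, $|\bar x|\ge B/n$. Moreover, $\mathbb E[\widehat g_n]\ge B^2+\widehat c^{\,2}-\lambda$ and $\mathbb E[g^*]\le B^2$. For $B\ge n\sqrt\lambda$, it follows that

$$\mathbb E[\widehat g_n]-\mathbb E[g^*]\ \ge\ \big(B/n-\sqrt\lambda\big)^2-\lambda .$$

This is quadratic in $B$, while the right side of (1) is affine in $B$. For large $B$, therefore, (1) fails for every sample and every choice of minimizers.

### 4.2 Premise (H1) Alone

In the same model, take $B=\lambda=1$, $n=100$ and $\delta=2^{-100}$, and restrict the class to $|c|\le1$. The ball $c=0$, $R=1$ has risk zero. With probability $2^{-99}>\delta$, all observations coincide. Then $c=x_1$, $R=0$ is an empirical minimizer with risk $2$. The right side of (1) is $0.8+\sqrt{2.02\log 2}<2$.

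### 4.3 Premise (H2) Alone

Let $B=1$, let $x$ be uniform on $\{1,\dots,2n\}$, and let $\mathcal Z$ consist of the $n$-element subsets $S$ of this set. Choose orthonormal vectors $e_S$. Put $\Psi(x,S)=e_S$ if $x\in S$, and $\Psi(x,S)=0$ otherwise. Restrict the class to $\|c\|\le1$.

Each $x$ lies outside some $S$, so $g_\theta\le\|c\|^2$. Hence (H2) holds and $\mathbb E[g^*]=0$. Each sample is contained in some $S$, and the ball $c=e_S$, $R=0$ has loss $0$ on $S$ and $1$ elsewhere. It is thus an empirical minimizer with risk $1/2$. The right side of (1) is below $1/2$ when $n>8\log(2/\delta)$ and $\lambda$ is small enough.

## 5 Conclusion

The generalization bound for LatentSVDD follows from one exchange inequality, applied once per observation. The stated constants are valid, and can be improved, under the premises of the original proof. For the unrestricted class those constants are incorrect, but the rate $O(1/\sqrt n)$ survives, with the same proof.

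## References

[1] N. Görnitz, A. K. Porbadnigk, A. Binder, C. Sannelli, M. Braun, K.-R. Müller, and M. Kloft, "Learning and evaluation in presence of non-i.i.d. label noise," in *AISTATS*, JMLR W&CP vol. 33, 2014.

[2] P. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *Journal of Machine Learning Research*, vol. 3, pp. 463–482, 2002.

[3] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *ALT*, 2016. arXiv:1605.00251.

[4] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang, "Structured prediction theory based on factor graph complexity," in *NIPS*, 2016. arXiv:1605.06443.

[5] D. J. Foster and A. Rakhlin, "$\ell_\infty$ vector contraction for Rademacher complexity," arXiv:1911.06468, 2019.

[6] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, vol. 4, pp. 839–860, 2003.

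[7] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[8] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and localize: From value to algorithms," arXiv:1204.0870, 2012.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[10] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.

# Supplemental Material

## A Proofs

We quote one standard fact.

**Lemma A.1** (Hoeffding's lemma [9])**.** *If a random variable $Y$ lies almost surely in an interval of length $2b$, then $\mathbb E e^{tY}\le\exp(t\,\mathbb EY+t^2b^2/2)$ for all real $t$.*

*Proof of Lemma 2.* Abbreviate $U_\theta:=U_\theta(x,\sigma)$. For fixed $\theta,\theta',x$, put $d_z:=\Omega-\Omega'+2\langle c-c',\Psi(x,z)\rangle$. By (2) and the identity $d_z=\mathbb E_\sigma[\sigma_z(U_\theta-U_{\theta'})]$,

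$$|g_{\theta'}(x)-g_\theta(x)|\;\le\;\max_z|d_z|\;\le\;\mathbb E_\sigma|U_\theta-U_{\theta'}|.\tag{A.1}$$

Now draw $x,x'\sim P$ and $\sigma$ independently. Let $\theta$ and $\theta'$ attain the maximum on the left side of the lemma at $x$ and at $x'$, respectively, with ties broken by a fixed order. That left side equals

$$\begin{aligned}
\mathbb E\big[A_\theta+g_\theta(x')-g_\theta(x)\big]
&=\mathbb E\big[\tfrac12(A_\theta+A_{\theta'})+g_{\theta'}(x)-g_\theta(x)\big]\\
&\le\mathbb E\big[\tfrac12(A_\theta+A_{\theta'})+|U_\theta-U_{\theta'}|\big]\\
&\le\tfrac12\,\mathbb E\max_{\tau\in T}[A_\tau+2U_\tau]+\tfrac12\,\mathbb E\max_{\tau\in T}[A_\tau-2U_\tau].
\end{aligned}$$

The equality holds because $(\theta,x')$ and $(\theta',x)$ have the same law. The next line is (A.1). In the last line, we insert whichever of $\theta,\theta'$ has the larger $U$ into the first maximum, and the other into the second. The two final expectations agree, since $-\sigma$ has the same law as $\sigma$. □

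It remains to apply the lemma along the sample.

*Proof of Theorem 1.* Denote the right side of (3) by $\varepsilon$.

**Step 1: The parameter set.** We choose a deterministic set $\Theta$ that contains parameters for $g^*$ and for every $\widehat g_n$, and on which

$$\|c\|\le r,\qquad|\Omega|\le r^2,\qquad 0\le g_\theta\le b\ \text{ almost surely}.\tag{A.2}$$

The second condition follows from the first, because $\Omega=R^2-\|c\|^2$ and $R\le r$. In case (i), the parameter set of $\mathcal G$ therefore serves.

In case (ii), take all parameters with $R^2\le\lambda$ and $\|c\|\le B+R$. These satisfy $g_\theta\le(2B+R)^2-R^2\le4Br$. Any other center has the form $c=su$ with $\|u\|=1$ and $s>B+R$. For every $\psi$ with $\|\psi\|\le B$, we then have

$$\|c-\psi\|^2-\|Bu-\psi\|^2=(s-B)\big(s+B-2\langle u,\psi\rangle\big)\ge(s-B)^2>R^2 .$$

So the ball with center $Bu$ and radius $0$ has strictly smaller loss at every $x$, and $c$ cannot be the center of a minimizer.

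**Step 2: One pass through the sample.** Fix a nonempty finite set $T\subseteq\Theta$. Let $U^1,\dots,U^n$ be independent copies of the random function $U$, independent of the sample. Define

$$D^i_\theta:=\mathbb E[g_\theta-g^*]-(g_\theta-g^*)(x_i),\qquad
M_k:=\mathbb E_U\max_{\theta\in T}\Big[\sum_{i\le k}D^i_\theta+2\sum_{i>k}U^i_\theta\Big],$$

where $\mathbb E_U$ averages over $U^1,\dots,U^n$ only.

Write $U^i=U(x_i',\sigma_i)$. For independent signs and fixed vectors $v_j$, expanding the square gives $\mathbb E\|\sum_j\sigma_jv_j\|\le(\sum_j\|v_j\|^2)^{1/2}$. Hence, by (A.2),

$$M_0\le2r^2\,\mathbb E\Big|\sum_{i,z}\sigma_{iz}\Big|+4r\,\mathbb E\Big\|\sum_{i,z}\sigma_{iz}\Psi(x'_i,z)\Big\|\le2(r^2+2Br)\sqrt{n|\mathcal Z|}.$$

Next, apply Lemma 2 conditionally, with $A_\theta=\sum_{i<k}D^i_\theta+2\sum_{i>k}U^i_\theta$. The contribution of $g^*$ to $D^k_\theta$ has mean zero and does not depend on $\theta$, so

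$$\mathbb E[M_k\mid x_1,\dots,x_{k-1}]\le M_{k-1}.$$

Since $|g_\theta-g^*|\le b$, the variable $M_k$, viewed as a function of $x_k$, lies almost surely in an interval of length $2b$. For $t>0$, Lemma A.1 thus gives $\mathbb Ee^{tM_k}\le e^{t^2b^2/2}\,\mathbb Ee^{tM_{k-1}}$. We iterate this and apply Markov's inequality, with $a=b\sqrt{2n\log(1/\delta)}$ and $t=a/(nb^2)$:

$$\mathbb P(M_n>M_0+a)\le e^{-ta+nt^2b^2/2}=\delta .$$

As $M_0+a\le n\varepsilon$, with probability at least $1-\delta$ we have

$$\mathbb E[g_\theta-g^*]-\widehat{\mathbb E}[g_\theta-g^*]\le\varepsilon\qquad\text{for all }\theta\in T.\tag{A.3}$$

**Step 3: The excess risk.** Let $T$ increase to a countable dense subset of $\Theta$. The events (A.3) decrease, so their intersection has probability at least $1-\delta$. By (A.1), $g_\theta(x)$ is continuous in $\theta$, uniformly in $x$. On that intersection, (A.3) therefore holds for all $\theta\in\Theta$. Since $\widehat{\mathbb E}[\widehat g_n-g^*]\le0$, this proves (3).

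Under (H1) and (H2), case (i) applies with $b=B$. Then (3) implies (1), because $2\sqrt{|\mathcal Z|}\,(\lambda+2B\sqrt\lambda)\le4|\mathcal Z|(\lambda+B\sqrt\lambda)$ and $\log(1/\delta)\le\log(2/\delta)$. □
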